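\documentclass[12pt]{amsart}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\defing}[1]{\textbf{\emph{#1}}}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\asym}{asym}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\vspan}{span}
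\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\setlist[enumerate]{label=\textup{(\alph*)}}

\begin{document}

\title{Kolmogorov--Arnold stability against an unknown adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kolmogorov--Arnold representation survives countably many reparameterisations of the hidden layer if the outer function is chosen after the attack. We find the price of choosing it, possibly discontinuous, before the attack. For $n$ inputs, a continuous hidden layer of width $m\geq 2n+1$ and a countable family of locally bi-Lipschitz reparameterisations, the best relative error that can be guaranteed is exactly $n/(m-n)$. If the outer sum is replaced by the median, every function is represented exactly, and the least odd width that allows this is $4n+1$. We also treat hidden layers of the classical superposition form.
\end{abstract}

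\maketitle

\noindent\emph{Keywords:} Kolmogorov--Arnold representation theorem, discontinuous functions, adversarial robustness, general position, majority decoding.

\smallskip
\noindent\emph{MSC 2020:} Primary: 26B40. Secondary: 41A44, 54F45, 68T07.

\section{Introduction}

The continuous version of Hilbert's 13th problem was settled by Kolmogorov and Arnold \cite{Arnold,Kolmogorov}. By their representation theorem (KART), a continuous function on the $n$-cube is a sum of $2n+1$ univariate ``outer'' functions evaluated at fixed ``inner'' sums. Sternfeld \cite{Sternfeld85} proved that for $n>1$ fewer summands do not suffice.

Hecht-Nielsen \cite{HN} read the inner sums as the hidden layer of a neural network (NN), a view now familiar from Kolmogorov--Arnold Networks (KANs) \cite{KAN}. Dzhenzher and Freedman \cite{DF} let an adversary distort this layer by a homeomorphism from a prescribed countable family, and showed that the representation survives. Building on the extension of KART to arbitrary functions \cite{Ismailov,II}, Dzhenzher \cite{Dz} obtained the same stability for discontinuous and unbounded targets. In both stability theorems the attack is announced, and the outer function is then rebuilt.

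Outer functions fixed in advance have been studied for translations. In \cite{DzBounded}, a piecewise linear outer function withstands all translations of bounded size at width $m$, with error at most $\frac{n}{m-n}\norm{f}$ plus a value of the modulus of continuity of the target $f$. No lower bound is given there. In \cite{DzRandom}, where a fixed outer function is singled out as a stronger form of stability, a Borel outer function gives an exact representation almost everywhere under a random translation with a singular law. Translations, however, do not mix the neurons.

In \cite{Dz}, the outer function is allowed to be discontinuous in order to follow a discontinuous target. We ask whether this freedom can be spent on the adversary instead: \emph{how well can one arbitrary outer function serve all inputs and all attacks at once, when the attacks may mix the neurons?} For general continuous hidden layers and locally bi-Lipschitz attacks we give the exact answer. At the classical width the optimal relative error is $n/(n+1)$, which is the error after the first step of the usual iterative proof of KART. For hidden layers of the particular form used in \cite{Dz}, we show that the answer depends on whether the attacks are neuronwise affine, affine or non-linear.

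Section~\ref{s:defs} contains the definitions and the statements, Section~\ref{s:proof} the proofs, and Section~\ref{s:concl} the questions that we leave open.

\section{Background and the main results}\label{s:defs}

Throughout, $n>1$ and $m\geq 2n+1$ are integers, $I:=[0,1]$, $[k]:=\{1,\ldots,k\}$, and $\norm{\cdot}$ is the sup-norm. The coordinates of a map $h$ into $\R^m$ are denoted by $h_i$. Our starting point is the following combination of \cite{DF} and \cite{Dz}.

\begin{theorem}[Dzhenzher, Freedman; Dzhenzher]\label{t:known}
Let $\Hcal$ be a countable set of homeomorphisms of $\R^{2n+1}$, and let $\lambda_1,\ldots,\lambda_n$ be rationally independent.\\
There is a continuous $\phi\colon I\to I^{2n+1}$ such that\\
each pair of $f\colon I^n\to\R$ and $h\in\Hcal$ admits $g\colon\R\to\R$ with
\[
f(x)=\sum_{i=1}^{2n+1}g\Bigl(\sum_{j=1}^n\lambda_jh_i(\phi(x_j))\Bigr)\quad\text{for all } x\in I^n.
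\]
\end{theorem}

We want $g$ not to depend on $h$. Call a set $\Hcal$ of homeomorphisms of $\R^m$ \defing{admissible} if it is non-empty and at most countable, and its members and their inverses are locally Lipschitz. Any countable group of $C^1$-diffeomorphisms is admissible. An example is the group $\Aff(\K)$ of invertible affine maps of $\R^m$ with coefficients in a countable field $\K\subset\R$.

Let $F^h(x)\in\R^m$ be the state of the hidden layer on the input $x$ under the attack $h$. We consider a \defing{general layer}
\begin{equation}\label{eq:general}
F^h(x)=h(\Phi(x)),\qquad \Phi\colon I^n\to\R^m\text{ continuous},
\end{equation}
and the \defing{superposition layer} of Theorem~\ref{t:known},
\begin{equation}\label{eq:super}
F^h(x)=\sum_{j=1}^n\lambda_jh(\phi(x_j)),\qquad \phi\colon I\to\R^m\text{ continuous}.
\end{equation}
In both cases put
\[
\err(f,g):=\sup_{x\in I^n}\,\sup_{h\in\Hcal}\,\Bigl|f(x)-\sum_{i=1}^m g\bigl(F^h_i(x)\bigr)\Bigr|.
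\]
For bounded $f$, the best constant $g$ has the error $\rad f:=\frac12(\sup f-\inf f)$, so we measure errors relative to this number. An \emph{embedding} is a continuous injective map.

\begin{theorem}\label{t:sum}
Consider the general layer \eqref{eq:general}.
\begin{enumerate}
\item For any admissible $\Hcal$,\\
there is an ``inner'' embedding $\Phi\colon I^n\to I^m$ such that\\
any bounded ``target'' $f\colon I^n\to\R$ has a bounded ``outer'' $g\colon\R\to\R$ with
\[
\err(f,g)\leq\frac{n}{m-n}\rad f.
\]
\item Let $\Hcal\supset\Aff(\Q)$. For any embedding $\Phi$, any continuous $f$ and any $g\colon\R\to\R$,
\[
\err(f,g)\geq\frac{n}{m-n}\rad f.
\]
If $g$ has the Baire property (for example, is Borel), then $\err(f,g)\geq\rad f$.
\item There is a finite set $\Hcal$ of invertible linear maps for which no continuous $\Phi$ satisfies \textup{(a)} with a smaller constant, even if $g$ may be unbounded.
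\end{enumerate}
\end{theorem}

Thus, against $\Aff(\Q)$, the optimal error is known for every individual continuous target, and it is positive at every width unless the target is constant. Exactness returns when the neurons vote instead of being added. For odd $m$, let $\med$ denote the median of $m$ numbers.

\begin{theorem}\label{t:median}
Let $m$ be odd.
\begin{enumerate}
\item If $m\geq4n+1$, then for any admissible $\Hcal$,\\
there is an ``inner'' embedding $\Phi\colon I^n\to I^m$ such that\\
any ``target'' $f\colon I^n\to\R$ has an ``outer'' $g\colon\R\to\R$ with
\begin{equation}\label{eq:median}
f(x)=\med\bigl(g(h_1(\Phi(x))),\ldots,g(h_m(\Phi(x)))\bigr)\quad\text{for all }x\in I^n,\ h\in\Hcal.
\end{equation}
\item If $m<4n+1$ and $\Hcal\supset\Aff(\Q)$, then \eqref{eq:median} fails for any embedding $\Phi$, any non-constant continuous $f$ and any $g$.
\end{enumerate}
\end{theorem}

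For the superposition layer we need one more quantity. Let $S_x:=\{x_1,\ldots,x_n\}$ be the set of coordinates of $x\in I^n$, and put
\[
\asym f:=\tfrac12\sup\{\abs{f(x)-f(x')}: S_x=S_{x'}\}.
\]

\begin{theorem}\label{t:super}
Consider the layer \eqref{eq:super} with rationally independent $\lambda_1,\ldots,\lambda_n$.\\
For any admissible $\Hcal$, there is an ``inner'' embedding $\phi\colon I\to I^m$ with the following properties.
\begin{enumerate}
\item Suppose that each $h\in\Hcal$ has the form $h_i(y)=\alpha_iy_{\pi(i)}+\beta_i$ with a permutation $\pi$. Then any $f\colon I^n\to\R$ has $g$ with $\err(f,g)=0$. For bounded $f$ one may take $\norm{g}\leq\norm{f}/(m-2n)$.
\item Suppose that each $h\in\Hcal$ is affine. Then any bounded $f$ has a bounded $g$ with
\[
\err(f,g)\leq\frac{2n}{m-2n}\rad f.
\]
\item Suppose that $m>L:=n(3n+1)/2$. Then any bounded $f$ has a bounded $g$ with
\[
\err(f,g)\leq\asym f+\frac{L}{m-L}\rad f.
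\]
\end{enumerate}
Conversely, if all $\lambda_j$ are positive, then there is a countable group $\Hcal$ of smooth diffeomorphisms such that $\err(f,g)\geq\asym f$ for any embedding $\phi$ and any $f$, $g$.
\end{theorem}

Let us comment on the three parts.
\begin{itemize}
\item Part (a) applies at the width $2n+1$. For such attacks, Theorem~\ref{t:known} holds with $g$ independent of $h$.
\item For affine $h$, the layer \eqref{eq:super} equals $\Lambda h(\Phi(x)/\Lambda)$, where $\Lambda:=\sum_j\lambda_j\neq0$ and $\Phi(x):=\sum_j\lambda_j\phi(x_j)$. So the lower bounds of Theorem~\ref{t:sum} apply to it, and part (b) is optimal up to a factor tending to $2$ as $m/n\to\infty$.
\item By part (c) and its converse, the worst-case error against non-linear attacks tends to $\asym f$ as $m\to\infty$, for positive $\lambda_j$. A wide superposition layer retains the set of the inputs, but not their positions. For $f(x)=x_1-x_2$, no outer function does better than $g=0$.
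\end{itemize}

\begin{remark}[Relevance to NNs and KANs]
By KART, any continuous $\Phi$ is computed by a two-layer KAN, so \eqref{eq:general} models an attack on the last hidden layer of a deeper network. Since $g$ is fixed, the adversary may choose a different $h$ for each input. As $n/(n+1)<1$, Theorem~\ref{t:sum}(a) shows that $2n+1$ neurons still suffice for exact classification: any $f\colon I^n\to\{-1,1\}$ is the sign of the output under all attacks. This is a statement about expressivity only. By Theorem~\ref{t:sum}(b), for continuous targets and rational affine attacks, no Borel outer function beats a constant.
\end{remark}

\section{Proofs of the main results}\label{s:proof}

The upper bounds share one scheme. A Baire category argument, a method brought to this subject by Kahane \cite{Kahane}, gives a layer in which any $N$ inputs have few coinciding neuron values. We order these inputs and award each value to the first input that can produce it. A suitable random order spreads the losses evenly, and compactness passes from finite sets to the cube. Writing $g$ as $f$ composed with a decoder is a device also used in \cite{DzRandom}.

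\subsection{Three lemmas}

\begin{lemma}[General position]\label{l:generic}
Let $d\in[n]$, let $\Hcal$ be admissible, and let $\K\subset\R$ be a countable field. There is an embedding $\Phi\colon I^d\to I^m$ such that for any $N$, any distinct $x^1,\ldots,x^N\in I^d$ and any $h^1,\ldots,h^N\in\Hcal$, at most $dN$ pairs $(p,i)\in[N]\times[m]$ satisfy
\[
h^p_i(\Phi(x^p))\in\vspan_\K\bigl(\{1\}\cup\{h_k(\Phi(x^q)): q<p,\ h\in\Hcal,\ k\in[m]\}\bigr).
\]
\end{lemma}

\begin{proof}
If the bound fails for $\Phi$, then the vectors $y^p=\Phi(x^p)$ solve a system
\[
h^p_i(y^p)=G_{p,i}(y^1,\ldots,y^{p-1}),\qquad (p,i)\in D,
\]
where $\abs{D}=dN+1$ and each $G_{p,i}$ is a finite $\K$-linear combination of $1$ and of functions $h_k(y^q)$ with $q<p$. There are countably many such systems. Fix one, and let $M\subset(\R^m)^N$ be its set of solutions, which is closed. We may prescribe the numbers $h^p_i(y^p)$ for $(p,i)\notin D$ arbitrarily and then find $y^1,\ldots,y^N$ in turn by applying the maps $(h^p)^{-1}$. Hence $M$ is the image of a locally Lipschitz map $\Gamma$ defined on $\R^{mN-dN-1}$.

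Fix also disjoint closed boxes $C_1,\ldots,C_N\subset I^d$ with rational vertices. Let $U\subset C(I^d,I^m)$ consist of those $\Phi$ for which $\Phi(C_1)\times\ldots\times\Phi(C_N)$ misses $M$. By compactness, $U$ is open. To see that it is dense, it suffices to approximate a Lipschitz map $\Phi^0\colon I^d\to(0,1)^m$. The map
\[
(u,x^1,\ldots,x^N)\mapsto\Gamma(u)-\bigl(\Phi^0(x^1),\ldots,\Phi^0(x^N)\bigr)
\]
is locally Lipschitz in $mN-1$ real variables, so its image has measure zero in $\R^{mN}$. Take an arbitrarily small $(t^1,\ldots,t^N)$ outside this image. Let $\chi_p\colon I^d\to I$ be continuous, equal to $1$ on $C_p$ and to $0$ on the other boxes. Then $\Phi^0+\sum_p\chi_pt^p\in U$.

By Baire's theorem, some $\Phi$ lies in all of the countably many sets $U$, and it satisfies the bound. It is injective, since $\Phi(x^1)=\Phi(x^2)$ would give $m>2d$ pairs for $N=2$.
\end{proof}

The next lemma is the greedy argument from the theory of polymatroids \cite{Edmonds}.

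\begin{lemma}[Random order]\label{l:order}
Let $A$ be a finite set and $c\geq0$. Suppose that each linear order $\prec$ on $A$ is assigned a function $d_\prec\colon A\to\R$ such that $\sum_{a\in S}d_\prec(a)\leq c\abs{S}$ for all initial segments $S$ of $\prec$. Then there is a random linear order with $\E\,d_\prec(a)\leq c$ for every $a\in A$.
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to find, for each probability vector $\nu$ on $A$, one order with $\sum_a\nu(a)d_\prec(a)\leq c$. Take an order $a_1\prec\ldots\prec a_N$ in which the numbers $\nu_k:=\nu(a_k)$ do not increase, and put $\nu_{N+1}:=0$. Then
\[
\sum_{k=1}^N\nu_k\bigl(d_\prec(a_k)-c\bigr)=\sum_{k=1}^N(\nu_k-\nu_{k+1})\sum_{p=1}^k\bigl(d_\prec(a_p)-c\bigr)\leq0.\qedhere
\]
\end{proof}

Suppose that each element $a$ of a non-empty set $\Acal$ is assigned a non-empty set $W(a)\subset\R^m$ of possible states. Let $Y(a)\subset\R$ be the set of all coordinates of these states. For a finite $A\subset\Acal$ with a linear order $\prec$, the \defing{loss} of $a\in A$ is
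\[
\max_{w\in W(a)}\#\Bigl\{i\in[m]: w_i\in\bigcup_{a'\prec a}Y(a')\Bigr\}.
\]

\begin{lemma}[Decoding]\label{l:decode}
Let $0\leq L<m$. Suppose that each finite $A\subset\Acal$ has a random linear order in which every element has expected loss at most $L$. Then
\begin{enumerate}
\item any bounded $f\colon\Acal\to\R$ has a bounded $g\colon\R\to\R$ such that
\[
\Bigl|f(a)-\sum_{i=1}^mg(w_i)\Bigr|\leq\frac{L}{m-L}\rad f\quad\text{for all }a\in\Acal,\ w\in W(a);
\]
\item there is $\psi\colon\R\to\Acal$ such that $\#\{i:\psi(w_i)\neq a\}\leq2L$ for all $a\in\Acal$ and $w\in W(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find $p\colon\R\times\Acal\to I$ such that
\begin{equation}\label{eq:soft}
\sum_{a\in\Acal}p(t,a)\leq1\quad(t\in\R),\qquad
\sum_{i=1}^mp(w_i,a)\geq m-L\quad(a\in\Acal,\ w\in W(a)).
\end{equation}
The first sum is the supremum of its finite subsums, so all these conditions are closed in the compact space $I^{\R\times\Acal}$. Hence it suffices to satisfy the second condition for $a$ in a finite set $A$. For $a\in A$, let $p(t,a)$ be the probability that $a$ is the first element of $A$ with $t\in Y(a)$. For $a\notin A$, let $p(t,a):=0$. The first condition holds since these events are disjoint. For $a\in A$ and $w\in W(a)$, the sum $\sum_i(1-p(w_i,a))$ does not exceed the expected loss of $a$, which gives the second condition.

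(a) Adding a constant $c$ to $f$ corresponds to adding $c/m$ to $g$, so we may assume that $\norm{f}=\rad f$. Put
\[
g(t):=\frac1{m-L}\sum_{a\in\Acal}p(t,a)f(a).
\]
Fix $a$ and $w\in W(a)$, and let $s:=\sum_ip(w_i,a)$. By \eqref{eq:soft}, we have $s\geq m-L$ and $(m-L)\sum_ig(w_i)=sf(a)+\theta$ with $\abs{\theta}\leq(m-s)\norm{f}$. Therefore
\[
(m-L)\Bigl|f(a)-\sum_ig(w_i)\Bigr|\leq(s-m+L)\norm{f}+(m-s)\norm{f}=L\norm{f}.
\]

(b) For each $t$, at most one $a$ has $p(t,a)>1/2$. Let $\psi(t)$ be this $a$ if it exists, and a fixed element otherwise. Each $i$ with $\psi(w_i)\neq a$ contributes at least $1/2$ to the sum $\sum_i(1-p(w_i,a))\leq L$.
\end{proof}

\subsection{The general layer}

\begin{proof}[Proof of Theorems~\ref{t:sum}(a) and~\ref{t:median}(a)]
Take $\Phi$ from Lemma~\ref{l:generic} with $d=n$ and $\K=\Q$. Put $\Acal:=I^n$ and $W(x):=\{h(\Phi(x)):h\in\Hcal\}$. Let $x^1\prec\ldots\prec x^N$ be an initial segment of an ordered finite subset of $I^n$, and let $h^p$ attain the loss of $x^p$. By Lemma~\ref{l:generic}, the total loss of the segment is at most $nN$. By Lemma~\ref{l:order}, we may apply Lemma~\ref{l:decode} with $L=n$. Its part (a) gives Theorem~\ref{t:sum}(a).

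For an arbitrary $f$, take $\psi$ from part (b) and put $g:=f\circ\psi$. At least $m-2n$ of the numbers $g(h_i(\Phi(x)))$ equal $f(x)$. For $m\geq4n+1$ this is a strict majority, and \eqref{eq:median} follows.
\end{proof}

For the lower bounds we use the linear forms
\[
a_k(y):=\sum_{i=1}^mk^{i-1}y_i,\qquad k\in[3m].
\]
Any $m$ of them are linearly independent, by the Vandermonde determinant. Below, cubes are closed and $n$-dimensional. The next lemma says that the adversary can make two inputs from any two cubes agree in $2n$ neurons.

\begin{lemma}[Collision]\label{l:collision}
Let $\Phi\colon I^n\to\R^m$ be an embedding, and let $C,C'\subset I^n$ be cubes. There are $x\in C$, $x'\in C'$, a set $J\subset[2m]$ of size $2n$ and rational numbers $q_k$ such that
\[
a_k(\Phi(x))=k^ma_k(\Phi(x'))+q_k\quad\text{for all }k\in J.
\]
\end{lemma}

\begin{proof}
The map $(y,y')\mapsto\bigl(a_k(y)-k^ma_k(y')\bigr)_{k\in[2m]}$ is a linear automorphism of $\R^{2m}$, since its matrix is a Vandermonde matrix up to the signs of the columns. It takes $\Phi(C)\times\Phi(C')$ to a homeomorphic copy of $I^{2n}$, which has topological dimension $2n$. The set of points of $\R^{2m}$ with at most $2n-1$ rational coordinates has dimension at most $2n-1$ \cite[Chapters III and IV]{HW}. So some point of the copy has at least $2n$ rational coordinates.
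\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sum}(b)]
Let $\varepsilon:=\err(f,g)<\infty$. Fix $x\in I^n$ and put $y:=\Phi(x)$. Let $J\subset[2m]$ have size $2n$, and for $k\in J$ let $b_k$ be a non-zero rational multiple of $a_k$ plus a rational constant. Put
\[
J^*:=[3m]\setminus[2m],\qquad G:=\sum_{k\in J}g(b_k(y)),\qquad G^*:=\sum_{k\in J^*}g(a_k(y)).
\]
The forms $a_k$, $k\in J^*$, are the coordinates of an attack, so $\abs{G^*-f(x)}\leq\varepsilon$. The functions $b_k$, $k\in J$, together with any $m-2n$ of these forms also make an attack. Averaging over all choices of the $m-2n$ forms gives $\abs{G+\frac{m-2n}{m}G^*-f(x)}\leq\varepsilon$. Eliminating $G^*$, we obtain
\begin{equation}\label{eq:average}
\Bigl|\sum_{k\in J}g\bigl(b_k(\Phi(x))\bigr)-\frac{2n}{m}f(x)\Bigr|\leq\frac{2(m-n)}{m}\,\varepsilon.
\end{equation}

Now take $x,x',J$ from Lemma~\ref{l:collision}. Apply \eqref{eq:average} to $x$ with $b_k=a_k$, and to $x'$ with $b_k=k^ma_k+q_k$. The two sums coincide, so $2n\abs{f(x)-f(x')}\leq4(m-n)\varepsilon$. Shrinking $C$ to a maximum point of $f$ and $C'$ to a minimum point, we get $\varepsilon\geq\frac{n}{m-n}\rad f$.

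\underline{Suppose now that $g$ has the Baire property.}
After subtracting constants, we may assume that $\max f=-\min f=\rad f$. After changing the signs of $f$ and $g$ if necessary, we may assume that $\{g\leq0\}$ is non-meagre. It is then comeagre in some interval, so $D:=\{g\leq0\}+\Q$ is comeagre in $\R$.

Let $\eta>0$, and take a cube on which $f>\rad f-\eta$. Choose its subcube $C$ on which as many of the functions $a_k\circ\Phi$ as possible are constant. Fewer than $m$ of them are constant on $C$, since $\Phi$ is injective. Each of the others is non-constant on every subcube of $C$, by maximality, and so maps every subcube onto a non-degenerate interval. Hence, under such a function, the preimage of a closed nowhere dense set is nowhere dense in $C$, and the preimage of $D$ is comeagre in $C$. Thus some $x\in C$ has $a_k(\Phi(x))\in D$ for $m$ indices $k$. Adding suitable rational constants to these $m$ forms, we get $h\in\Aff(\Q)$ with $g(h_i(\Phi(x)))\leq0$ for all $i$. So $\varepsilon\geq f(x)>\rad f-\eta$.
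\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sum}(c)]
We use the following theorem of Sternfeld. \emph{If $n>1$ and $u_1,\ldots,u_r\in C(I^n)$ are such that every bounded function on $I^n$ equals $\sum_kg_k\circ u_k$ with bounded $g_k$, then $r\geq2n+1$.} (Such a family is uniformly separating \cite{Sternfeld78}, and the bound for uniformly separating families is proved in \cite{Sternfeld85}.)

Let $\Hcal$ consist of the maps $(a_{k_1},\ldots,a_{k_m})$ with $1\leq k_1<\ldots<k_m\leq3m$. Suppose that for some continuous $\Phi$ and some $0\leq\theta<n/(m-n)$, every bounded $f$ has $g$ with $\err(f,g)\leq\theta\rad f\leq\theta\norm{f}$. Put $u_k:=a_k\circ\Phi$. Comparing two attacks whose sets of forms differ in one element, we get $\norm{g\circ u_k-g\circ u_l}\leq2\theta\norm{f}$. Any $m$ of the functions $g\circ u_k$ have a sum of norm at most $(1+\theta)\norm{f}$, so $\norm{g\circ u_k}\leq3\norm{f}$. For $b_k=a_k$, the proof of \eqref{eq:average} uses only attacks from $\Hcal$ and does not use the continuity of $f$. It gives
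\[
\Bigl\lVert f-\frac{m}{2n}\sum_{k=1}^{2n}g\circ u_k\Bigr\rVert\leq\frac{m-n}{n}\,\theta\norm{f}.
\]
The factor on the right is less than $1$. Apply the same step to the successive remainders and sum the resulting series, which converge geometrically. Then $f=\sum_{k=1}^{2n}g_k\circ u_k$ with bounded $g_k$, contrary to Sternfeld's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:median}(b)]
Choose $c\in\R$ and cubes $C,C'$ with $f>c$ on $C$ and $f<c$ on $C'$. Lemma~\ref{l:collision} gives $x\in C$, $x'\in C'$ and rational affine surjections $P,P'\colon\R^m\to\R^{2n}$ with $P(\Phi(x))=P'(\Phi(x'))=:z$. Take $4n-1$ rational linear forms $\beta$ on $\R^{2n}$, any $2n$ of which are independent. Either $2n$ of them satisfy $g(\beta(z))\leq c$, or $2n$ of them satisfy $g(\beta(z))\geq c$.

In the first case, complete these $2n$ functions $\beta\circ P$ to some $h\in\Aff(\Q)$. Since $m\leq4n-1$, they form a strict majority of its coordinates. So the median in \eqref{eq:median} is at most $c<f(x)$. In the second case, the functions $\beta\circ P'$ give in the same way a median at $x'$ of at least $c>f(x')$.
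\end{proof}

\subsection{The superposition layer}

\begin{proof}[Proof of Theorem~\ref{t:super}]
Let $\K$ be the field generated by the $\lambda_j$ and the coefficients of all affine members of $\Hcal$. Let $\phi$ be given by Lemma~\ref{l:generic} for $d=1$, this field and the set $\Hcal\cup\Aff(\K)$. For $x\in I^n$ and $v\in I$, put $c_x(v):=\sum_{j:\,x_j=v}\lambda_j$, so that
\[
F^h(x)=\sum_{v\in S_x}c_x(v)h(\phi(v)).
\]
By rational independence, $c_x$ determines $x$, and its support is exactly $S_x$. Since $\sum_vc_x(v)=\Lambda\neq0$ for all $x$, the functions $c_x$ are pairwise non-proportional.

For parts (a) and (b), let $V$ be the $\K$-space of linear forms on $\R^m$ with coefficients in $\K$. Given a finite $A\subset I^n$, put $T:=\bigcup_{x\in A}S_x$. For a linear order $\prec$ on $T$, put
\[
B_v:=\bigl\{\ell\in V:\ell(\phi(v))\in\vspan_\K(\{1\}\cup\{\phi_i(u):u\prec v,\ i\in[m]\})\bigr\},
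\qquad b(x):=\sum_{v\in S_x}\dim B_v.
\]
A basis of $B_v$ can be completed to the coordinates of an element of $\Aff(\K)$. So Lemma~\ref{l:generic} gives $\sum_{v\in S}\dim B_v\leq\abs{S}$ for each initial segment $S$. By Lemma~\ref{l:order}, there is a random order on $T$ with $\E\dim B_v\leq1$ for all $v$, and hence
\begin{equation}\label{eq:budget}
\E\,b(x)\leq n\quad\text{for all }x\in A.
\end{equation}

\underline{Part (a).}
Let $\Omega$ be the set of orbits of $\R$ under the maps $t\mapsto\alpha t+\beta$ with $\alpha,\beta\in\K$, $\alpha\neq0$. Let $\omega_i(x)$ be the orbit of $\Phi_i(x)=\sum_vc_x(v)\phi_i(v)$. For every $h\in\Hcal$, the orbits of the numbers $F^h_i(x)$ are $\omega_1(x),\ldots,\omega_m(x)$ in some order. So it suffices to find $g\colon\Omega\to\R$ with $\sum_ig(\omega_i(x))=f(x)$. Define a linear map $Z$ on finitely supported measures by $Z\delta_x:=\sum_i\delta_{\omega_i(x)}$. We claim that
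\begin{equation}\label{eq:below}
\norm{Z\mu}_1\geq(m-2n)\norm{\mu}_1.
\end{equation}

Let $A$ be the support of $\mu$, and fix an order on $T$. List the numbers $\phi_i(v)$ by $v$, and for equal $v$ by $i$. Mark those lying in the $\K$-span of $1$ and the preceding numbers. Exactly $\dim B_v$ numbers are marked at $v$, and the unmarked numbers together with $1$ are linearly independent over $\K$. Call $(x,i)\in A\times[m]$ \emph{clean} if no $\phi_i(v)$ with $v\in S_x$ is marked. For clean pairs, an equality $\Phi_i(x)=\alpha\Phi_{i'}(x')+\beta$ with $\alpha,\beta\in\K$ forces $i=i'$ and $c_x=\alpha c_{x'}$, so $x=x'$. Thus distinct clean pairs have distinct orbits. Each $x$ lies in at most $b(x)$ pairs that are not clean, so the triangle inequality gives
\[
\norm{Z\mu}_1\geq\sum_{x\in A}\abs{\mu(\{x\})}\bigl(m-2b(x)\bigr).
\]
Taking expectations and using \eqref{eq:budget}, we obtain \eqref{eq:below}.

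We finish as in \cite{II,Dz}. By \eqref{eq:below}, the measures $Z\delta_x$ are linearly independent. So the rule $Z\delta_x\mapsto f(x)$ extends to a linear functional on all finitely supported measures on $\Omega$. For bounded $f$, by \eqref{eq:below} and the Hahn--Banach theorem, there is an extension of norm at most $\norm{f}/(m-2n)$. Let $g(\omega)$ be the value of the extension at $\delta_\omega$.

\underline{Part (b).}
Put $\Acal:=I^n$ and $W(x):=\{F^h(x):h\in\Hcal\}$. Given a finite $A$ and an order on $T$, we construct an order on $A$ in which each $x$ has loss at most $2b(x)$. By \eqref{eq:budget}, Lemma~\ref{l:decode} then applies with $L=2n$.

Let $e_x$ be $c_x$ divided by its value at the last element of $S_x$. The functions $e_x$ are pairwise distinct. Fix a linear order on the set $\K$ in which $0$ is the least element. Say that $x'$ precedes $x$ if $e_{x'}(u)$ precedes $e_x(u)$ at the last $u\in T$ where these functions differ. Note that then $u\in S_x$.

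Call a family $(r_v)_{v\in T}$ of elements of $V$ a \emph{relation} if $\sum_vr_v(\phi(v))\in\K$. Relations form a $\K$-space. If a relation has $r_v=0$ for all $v\succ u$, then $r_u\in B_u$.

Fix $x\in A$ and $h\in\Hcal$. Let $\tau$ be the last element of $S_x$, and let $B:=\sum_{v\in S_x}B_v$. There are independent $\ell_1,\ldots,\ell_m\in V$ with $F^h_i(x)\in\sum_ve_x(v)\ell_i(\phi(v))+\K$. Call $i$ \emph{lost} if $F^h_i(x)\in Y(x^i)$ for some $x^i$ preceding $x$. For a lost $i$, there is $\ell_i'\in V$ such that
\[
r^i_v:=e_x(v)\ell_i-e_{x^i}(v)\ell'_i
\]
is a relation. Let $u_i\in S_x$ be the last element at which $e_x$ and $e_{x^i}$ differ. Both functions vanish after $\tau$, so $e_{x^i}(\tau)\in\{0,1\}$ and $r^i_\tau=\ell_i-e_{x^i}(\tau)\ell'_i\in B_\tau$.

Suppose that more than $2b(x)$ indices are lost. Since $2b(x)\geq\dim B+\dim B_\tau$, there is a set $J$ of $\dim B_\tau+1$ lost indices whose forms $\ell_i$ are independent modulo $B$. For $i\in J$ we have $\ell_i\notin B_\tau$, so $e_{x^i}(\tau)=1$ and $\ell_i-\ell'_i\in B_\tau\subset B$. Hence the forms $\ell'_i$, $i\in J$, are also independent modulo $B$. Moreover, $\sum_{i\in J}\gamma_i(\ell_i-\ell'_i)=0$ for some $\gamma_i\in\K$, not all zero. The relation $r:=\sum_{i\in J}\gamma_ir^i$ therefore has the form
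\[
r_v=\sum_{i\in J}\gamma_i\bigl(e_x(v)-e_{x^i}(v)\bigr)\ell'_i.
\]
Let $u$ be the last of the $u_i$ with $\gamma_i\neq0$. Then $r_v=0$ for $v\succ u$, so $r_u\in B_u\subset B$. But $r_u$ is a non-trivial combination of the forms $\ell'_i$, $i\in J$. This is a contradiction.

\underline{Part (c).}
Now let $\Acal$ consist of the non-empty subsets of $I$ of size at most $n$, and put $W(S):=\{F^h(x):S_x=S,\ h\in\Hcal\}$. Let $\Bcal\subset\Acal$ be finite with at least two members. Put $P:=\bigcap\Bcal$, $k:=\abs{P}\leq n-1$ and $Q:=\bigl(\bigcup\Bcal\bigr)\setminus P\neq\varnothing$. We claim that \emph{for some $v\in Q$, whenever $v\in S\in\Bcal$, each $w\in W(S)$ has at most $2n-k$ coordinates in $\bigcup\{Y(S'):v\notin S'\in\Bcal\}$.}

Otherwise, each $v\in Q$ has a point $x^v$ with $v\in S_{x^v}\in\Bcal$, an attack $h^v$, and $2n-k+1$ equalities
\[
F^{h^v}_i(x^v)=F^{h'}_{i'}(x'),\qquad v\notin S_{x'}\in\Bcal,
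\]
with distinct indices $i$ (here $h',i',x'$ depend on $v$ and $i$). In each equality, the set $S_{x^v}\cup S_{x'}$ contains at most $\kappa:=\min\{2(n-k),\abs{Q}\}$ elements of $Q$. Order $P\cup Q$ by placing $P$ first and $Q$ after it in a uniformly random order. Keep an equality belonging to $v$ if $v$ is the last element of $S_{x^v}\cup S_{x'}$. The expected number of kept equalities is at least
\[
\frac{(2n-k+1)\abs{Q}}{\kappa}>\frac{2(n-k)}{\kappa}\abs{Q}+\frac{\abs{Q}}{\kappa}\,k\geq\abs{Q}+k.
\]
So some order keeps more than $\abs{P\cup Q}$ of them. Since $c_{x^v}(v)\neq0$, a kept equality expresses $h^v_i(\phi(v))$ as a $\K$-linear combination of numbers $h_l(\phi(u))$ with $u\prec v$ and $h\in\Hcal$. This contradicts Lemma~\ref{l:generic} and proves the claim.

Given a finite $A\subset\Acal$, start with $\Bcal=A$ and repeatedly replace $\Bcal$ by $\{S\in\Bcal:v\in S\}$, with $v$ from the claim. The number $k$ increases at each step, and the process ends with a single set $S$. Every other member of $A$ is discarded at some step. So each $w\in W(S)$ has at most $\sum_{k=0}^{n-1}(2n-k)=L$ coordinates in $\bigcup_{S'\in A\setminus\{S\}}Y(S')$. Place $S$ last, and repeat with $A\setminus\{S\}$. In the resulting order all losses are at most $L$.

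Let $\bar f(S)$ be the mean of the largest and the smallest values of $f$ on $\{x:S_x=S\}$. Then $\abs{f(x)-\bar f(S_x)}\leq\asym f$ and $\rad\bar f\leq\rad f$. It remains to apply Lemma~\ref{l:decode}(a) to $\bar f$.

\underline{The converse.}
Let $\K:=\Q(\lambda_1,\ldots,\lambda_n)$. For each positive $\alpha\in\K$, fix a smooth diffeomorphism $D_\alpha$ of $\R^m$ that equals $y\mapsto\alpha y$ near $0$ and is the identity outside the unit ball. For example, take the flow at time $\log\alpha$ of a smooth cut-off of the vector field $y$. Let $\Hcal$ be the countable group generated by these maps and $\Aff(\K)$.

Let $\phi$ be any embedding, and let $S_x=S_{x'}=S$. For $v\in S$, put $\alpha_v:=c_{x'}(v)/c_x(v)>0$. Take a rational $r>0$ such that the points $\phi(v)$, $v\in S$, are more than $3r$ apart. Take $z_v\in\Q^m$ so close to $\phi(v)$ that $(\phi(v)-z_v)/r$ has length less than $1/2$ and lies in the region where $D_{\alpha_v}$ is linear. The maps $y\mapsto z_v+rD_{\alpha_v}((y-z_v)/r)$ are supported in disjoint balls. So their composition $h\in\Hcal$ takes each $\phi(v)$ to $\alpha_v\phi(v)+(1-\alpha_v)z_v$. Hence
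\[
F^h(x)=\sum_{v\in S}c_{x'}(v)\phi(v)+q\quad\text{for some }q\in\K^m.
\]
The right-hand side is $F^{h'}(x')$, where $h'\in\Hcal$ is the translation by $q/\Lambda$. The two outputs coincide, and thus $\abs{f(x)-f(x')}\leq2\err(f,g)$.
\end{proof}

\section{Conclusion and further research}\label{s:concl}

A discontinuous outer function can partly replace knowledge of the attack. For a general layer, what remains is the relative error $n/(m-n)$ for the sum, or $2n$ additional neurons for an exact answer by the median. The following questions are not settled here.

\begin{itemize}
\item \textbf{Wild homeomorphisms.} Theorem~\ref{t:known} allows arbitrary homeomorphisms, while our upper bounds require them to be locally bi-Lipschitz. This assumption enters only in the measure-zero step of Lemma~\ref{l:generic}. Does Theorem~\ref{t:sum}(a) hold without it?

\item \textbf{Constants for the superposition layer.} Against countable families of affine attacks, the optimal relative error lies between $n/(m-n)$ and $2n/(m-2n)$. What is its exact value, and is it less than $1$ for $m=2n+1$? Can $L$ in Theorem~\ref{t:super}(c) be made linear in $n$?

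\item \textbf{Finite families and regular outer functions.} The obstruction to Borel outer functions in Theorem~\ref{t:sum}(b) uses all rational translations. For a finite family of attacks and a continuous target, how close can a continuous outer function come to the relative error $n/(m-n)$?
\end{itemize}

\end{document}
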